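# The Last Separator: A Short Proof That Sequential Non-Ancestor Pruning Is Sound and Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects between a few target variables can be estimated from the part of the causal graph formed by their possible ancestors. The Sequential Non-Ancestor Pruning (SNAP) algorithm of Schubert, Claassen and Magliacane learns this part, discarding the other variables while the skeleton search is still running. We give a shorter proof that SNAP is sound and complete, for the same algorithm and under the same assumptions. We track single parent edges instead of ancestral relations, and we treat the delicate case, conditioning sets of size one, by choosing the last separating node in a topological order. Beyond textbook properties of d-separation, the proof uses only Meek's theorem. A nine-node example shows that the special behavior of order one does not extend to order two.

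## 1 INTRODUCTION

Constraint-based causal discovery (Spirtes et al., 2000) learns a causal graph, up to Markov equivalence, from conditional independence (CI) tests. When only some target variables are of interest, many of these tests can be avoided. SNAP (Schubert et al., 2025) does so by orienting v-structures after each order of the skeleton search and pruning every node that can no longer reach a target. The main result of that paper has two parts: no possible ancestor of a target is ever pruned, and a complete run recovers exactly the part of the equivalence class over the possible ancestors.

The difficulty is that pruning relies on an unfinished skeleton, whose spurious edges may create false arrowheads. From order two on, SNAP prevents this with the extra tests of RFCI (Colombo et al., 2012). At orders zero and one it performs no such tests.

The original proof first shows that an arrowhead confirmed by the RFCI tests excludes every directed path in the opposite direction. It then proves a transitivity law for single-node separators by a case analysis of colliders. Finally, it applies this law repeatedly along a chain of deleted edges to handle order one.

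In this paper we show that these three steps can be avoided. Our contributions are:

- We replace the transitivity law and its iteration by one extremal choice of separator (Lemma 3.1).
- We derive both soundness and completeness from one statement about single edges: a true edge never receives an arrowhead at its tail (Lemma 3.2).
- We show that the RFCI tests cannot be dropped at order two (Example 3.1). The proof does not use this example.

## 2 PRELIMINARIES

We consider graphs over a finite set $\mathbf V$ with $|\mathbf V|\ge 2$, and targets $\mathbf T\subseteq\mathbf V$. An edge may have an arrowhead at neither, one or both of its ends. We write $Adj_G(X)$ for the nodes adjacent to $X$, and $G|_{\mathbf A}$ for the subgraph induced by $\mathbf A$. A path from $X$ to $Y$ is *possibly directed* if none of its edges has an arrowhead at the end nearer to $X$. Paths of length zero are allowed. A path $X - Z - Y$, with any orientation, is an *unshielded triple* if $X$ and $Y$ are not adjacent.

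In a directed acyclic graph (DAG) $D$, a set is *ancestral* if it contains the parents $Pa_D(X)$ of each of its members $X$. A *v-structure* is an unshielded triple $X\to Z\gets Y$. The *pattern* of $D$ is its skeleton with only the edges of v-structures directed.

We assume causal sufficiency, the Markov and faithfulness conditions, and oracle CI tests. Thus the test $X\perp Y\mid\mathbf S$, for distinct $X,Y\notin\mathbf S$, reports d-separation in the true DAG. When it holds, we say that $\mathbf S$ *separates* $X$ and $Y$. The DAGs with the same d-separations as the true DAG form its *Markov equivalence class* (MEC). Its completed partially directed acyclic graph (CPDAG) $G$ has their common skeleton, and directs the edges on which they all agree.

The set $PossAn_G(\mathbf A)$ of *possible ancestors* consists of the nodes with a possibly directed path in $G$ to a node of $\mathbf A$. We call $\mathbf A$ *possibly ancestral* if $PossAn_G(\mathbf A)\subseteq\mathbf A$.

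A *walk* may repeat nodes and edges. An interior occurrence of a node on a walk is a *collider* if both edges next to it point to it. A walk is *$\mathbf S$-open* if its colliders are in $\mathbf S$ and all other occurrences of nodes are outside $\mathbf S$. We use three standard facts about any DAG $D$ in the MEC.

- **(F1)** $X\perp Y\mid\mathbf S$ holds iff $D$ has no $\mathbf S$-open walk between $X$ and $Y$ (Studený, 1998, Sec. 5.1).
- **(F2)** If $Y\neq X$ is neither a parent nor a descendant of $X$, then $X\perp Y\mid Pa_D(X)$ (Lauritzen, 1996).
- **(F3)** Applying Meek's rules to the pattern of $D$, in any order until none applies, yields $G$ (Meek, 1995). The rules turn an undirected edge $X - Y$ into $X\to Y$ in three situations:
  1. $Z\to X$ for some $Z$ not adjacent to $Y$;
  2. $X\to Z\to Y$ for some $Z$;
  3. $X - Z\to Y$ and $X - Z'\to Y$ for two non-adjacent nodes $Z,Z'$.

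## 3 CORRECTNESS OF SEQUENTIAL NON-ANCESTOR PRUNING

We first state a lemma about DAGs. We then recall the algorithm and state its guarantees. The proofs are in App. B.

### 3.1 The Last Separator

At order one, the skeleton search tries to separate two nodes only by their current neighbors. It could therefore miss a separator whose edges to both nodes have already been deleted. The following lemma provides a separator for which this cannot happen.

**Lemma 3.1.** *Let $Y$ and $Z$ be nodes of a DAG that are separated by some single node, but not by the empty set. Let $W$ be the last such node in a topological order. Then, after possibly exchanging $Y$ and $Z$, the node $W$ is an ancestor of $Y$, and no set of size at most one separates $W$ and $Y$.*

The first conclusion protects $W$ from pruning. The second protects the edge $W - Y$ from deletion at orders zero and one.

### 3.2 The SNAP Algorithms

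We recall the two algorithms of Schubert et al. (2025). Steps 3 and 4 below describe their orientation subroutines without the work lists, as explained in App. A. Pairs, sets and triples may be visited in any order.

**Algorithm 1: SNAP($k$).** Start with $\hat{\mathbf V}^0=\mathbf V$ and the complete undirected graph $\hat U$. For $i=0,\dots,k$:

1. Restrict $\hat U$ to $\hat{\mathbf V}^i$.
2. *Skeleton search.* For each ordered pair $(X,Y)$ still adjacent in $\hat U$, test the sets $\mathbf S\subseteq Adj_{\hat U}(X)\setminus\{Y\}$ of size $i$. As soon as one separates the pair, delete $X - Y$ and record it as $sepset(X,Y)=sepset(Y,X)$.
3. *RFCI tests, only if $i\ge2$.* Suppose an unshielded triple $X - Z - Y$ has $Z\notin\mathbf S=sepset(X,Y)$, and $V\perp Z\mid\mathbf S$ for some $V\in\{X,Y\}$. For each such $V$, delete $V - Z$ and record a minimal separating subset of $\mathbf S$ for this pair. Repeat until no such triple remains.
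4. *Orientation.* Let $\hat G^i$ be a copy of $\hat U$. For each unshielded triple $X - Z - Y$ with $Z\notin sepset(X,Y)$, put arrowheads at $Z$ on both of its edges in $\hat G^i$.
5. *Pruning.* Let $\hat{\mathbf V}^{i+1}$ be the nodes with a possibly directed path to a target in $\hat G^i$.

Return $\hat{\mathbf V}^{k+1}$ and $\hat G^k|_{\hat{\mathbf V}^{k+1}}$.

**Algorithm 2: SNAP($\infty$).** Run SNAP($|\mathbf V|-2$) and apply Meek's rules to its output until none applies. Let $\hat{\mathbf V}$ be the nodes that now have a possibly directed path to a target. Return the subgraph $\hat G$ induced by $\hat{\mathbf V}$.

Two properties of distinct nodes $X,Y\in\hat{\mathbf V}^i$ can be read off from Algorithm 1.

- **(P1)** If $X$ and $Y$ are not adjacent in $\hat G^i$, then $sepset(X,Y)$ separates them and has size at most $i$. In particular, they are not adjacent in $G$.
- **(P2)** If $X$ and $Y$ are adjacent in $\hat G^i$, then no $\mathbf S\subseteq Adj_{\hat G^i}(X)\setminus\{Y\}$ of size at most $i$ separates them. Indeed, adjacency sets only shrink, so $\mathbf S$ was tested at order $|\mathbf S|$.

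### 3.3 Soundness and Completeness

A set is closed under ancestors as soon as it is closed under parents. It therefore suffices to control arrowheads on true edges, and we can ignore those on spurious edges.

**Lemma 3.2.** *Let $D$ be a DAG in the MEC in which $\hat{\mathbf V}^i$ is ancestral. If $Z\to X$ in $D$ and $X\in\hat{\mathbf V}^i$, then $\hat G^i$ has an edge between $Z$ and $X$ with no arrowhead at $Z$.*

Soundness follows by induction on $i$.

**Theorem 3.1** (Schubert et al., 2025). *With oracle CI tests, for every $i=0,\dots,k$, the set $\hat{\mathbf V}^{i+1}$ computed by SNAP($k$) is possibly ancestral and contains $PossAn_G(\mathbf T)$.*

The original statement prints "possibly ancestral" as $PossAn_G(\hat{\mathbf V}^{i})\subseteq\hat{\mathbf V}^{i+1}$. As its proof shows, the index on the left is a misprint for $i+1$.

Lemma 3.2 also keeps parent sets available as separators and identifies the v-structures at the end of the search. This gives completeness.

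**Theorem 3.2** (Schubert et al., 2025). *With oracle CI tests, the output of SNAP($\infty$) satisfies $\hat{\mathbf V}=PossAn_G(\mathbf T)$ and $\hat G=G|_{PossAn_G(\mathbf T)}$.*

Schubert et al. (2025, Example 3.1) show that omitting the RFCI tests can produce a false arrowhead at order three. In fact, soundness already fails if they are omitted at order two, so their threshold in step 3 is sharp.

**Example 3.1.** Take $\mathbf T=\{X,Y\}$ and the DAG with edges

$$W_1\gets A_j\to Z,\qquad W_2\gets B_j\to Y\qquad (j=1,2),$$

$$W_1\to Y,\quad W_2\to Z,\quad W_1\to X,\quad W_2\to X,\quad Z\to X.$$

Suppose that at order two the search first visits the pairs starting at $W_1$ or $W_2$, and that step 3 is skipped. Then $Z$ is pruned, although it is a parent of the target $X$. We verify this in App. A.

## 4 RELATED WORK

The algorithms and both theorems are due to Schubert et al. (2025), as is the discovery that order one needs no RFCI tests. Their Lemma B.3 states that $X\not\perp Y$, $X\perp Y\mid Z$ and $Z\perp Y\mid W$ imply $X\perp Y\mid W$. Their Lemma B.4 uses it to pass from one separator to the next until reaching one that was tested. We keep their idea of changing the separator. What is new in Lemma 3.1 is to name a suitable separator at once, so that a single rerouting of a walk completes the argument.

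Wienöbst and Liśkiewicz (2020) study what can be learned when *all* CI statements up to a given order are known. The one-edge extension of a walk in our proof of Lemma 3.2 is the argument of their Lemma 1. The original proof of SNAP follows their harder Lemma 2, on ancestral relations, which turns out to be unnecessary here. The extra tests in step 3 come from Colombo et al. (2012), but we use none of the theory of RFCI.

The skeleton and v-structure steps in the proof of Theorem 3.2 are the classical argument for PC (Spirtes et al., 2000), which Schubert et al. (2025) also adapt. To restrict a CPDAG to an ancestral set, they cite marginalization results of Lauritzen (1996) and Guo et al. (2023). We instead observe that each Meek rule involves only ancestors of the new arrow's head. Katz et al. (2019) make a similar observation about sink nodes.

Schubert et al. (2026) extend SNAP to background knowledge. Their variant runs the RFCI tests already at order one, so its guarantees do not cover the order-one step of the original algorithm. We know of no other proof for the original algorithm.

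## 5 CONCLUSIONS

SNAP is correct because it never puts an arrowhead at the tail of a true edge. Such an arrowhead would show that the other edge of its triple can be removed by the recorded separating set. The marginal tests exclude this at order zero, the last separator excludes it at order one, and the RFCI tests exclude it at all higher orders.

## A ORIENTING V-STRUCTURES

**The original subroutines.** For $i\le1$, step 4 is Algorithm 3 of Schubert et al. (2025). For $i\ge2$, their Algorithm 4 implements steps 3 and 4 with two lists, one of pending triples and one of accepted triples. As in RFCI, a triple is understood to leave the pending list once it has been examined.

An examined triple with $Z\notin sepset(X,Y)$ either loses an edge as in step 3, or passes both tests and is accepted. After a deletion, triples containing the deleted edge leave both lists, and newly unshielded triples become pending. A recorded separating set never changes. Hence, on termination, the accepted triples are exactly those oriented in step 4, and all of them have passed both tests.

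**Verification of Example 3.1.** Every node is an ancestor of a target, so by Theorem 3.1 none is pruned before order two. The set $\mathbf S=\{W_1,W_2\}$ separates $Y$ from both $Z$ and $X$, because an $\mathbf S$-open walk from $Y$ cannot leave $\{Y,B_1,B_2,W_2\}$. No other set of size at most two separates either pair, in view of the following paths for $j=1,2$:

$$Y\gets W_1\gets A_j\to Z,\qquad Y\gets B_j\to W_2\to Z,$$

$$Y\gets W_1\to X,\qquad Y\gets B_j\to W_2\to X.$$

By (F2), the edges $W_1 - Z$ and $W_2 - Y$ are gone once $W_1$ and $W_2$ have been visited at order two. From then on, $\mathbf S$ lies in the neighborhood of neither $Y$ nor $Z$, so $Y - Z$ survives. It does lie in the neighborhood of $X$, so $X - Y$ is deleted with separating set $\mathbf S$. The triple $X - Z - Y$ thus receives arrowheads at $Z$.

The edges $B_j - Z$ were deleted at order one, since $W_2$ separates their ends. The remaining neighbors $A_1,A_2,W_2$ of $Z$ are pairwise marginally independent, so their edges also receive arrowheads at $Z$. No possibly directed path leaves $Z$, and $Z$ is pruned.

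## B PROOFS

We use (F1) throughout.

### B.1 Proof for Lemma 3.1

Take an $\emptyset$-open walk between $Y$ and $Z$. It has no colliders, so each of its nodes is an ancestor of $Y$ or of $Z$. It visits $W$, since otherwise it would be $\{W\}$-open. By symmetry, we may assume that there is a directed path from $W$ to $Y$.

Suppose that a set of size at most one separates $W$ and $Y$. It must be $\{W'\}$ for an interior node $W'$ of this path. Let $\pi$ be the part of the path from $W'$ to $Y$. As $\pi$ avoids $W$ and $Z\perp Y\mid W$, we have $W'\neq Z$. Since $W'$ comes after $W$ in the topological order, it does not separate $Z$ and $Y$. So there is a $\{W'\}$-open walk $\omega$ from $Z$ to $Y$. This walk avoids $W$, because a final segment starting at $W$ would contradict $W\perp Y\mid W'$.

Follow $\omega$ from $Z$ until it first meets $\pi$, and then follow $\pi$ to $Y$. Every collider of $\omega$ is an occurrence of $W'$, which lies on $\pi$, and $\pi$ is directed. Hence the new walk has no colliders. It also avoids $W$, so it is $\{W\}$-open. This contradicts $Z\perp Y\mid W$. ∎

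### B.2 Proof for Lemma 3.2

Since $\hat{\mathbf V}^i$ is ancestral, it contains $Z$, and the edge is present by (P1). Suppose it has an arrowhead at $Z$. Then $\hat G^i$ has an unshielded triple $X - Z - Y$ with $Z\notin\mathbf S=sepset(X,Y)$. Appending $Z\to X$ to an $\mathbf S$-open walk from $Y$ to $Z$ in $D$ would give an $\mathbf S$-open walk from $Y$ to $X$. Therefore

$$Y\perp Z\mid\mathbf S,$$

although $Y$ and $Z$ are adjacent in $\hat G^i$.

**Case $i\ge2$:** Step 3 leaves no such triple.

**Case $i\le1$:** By (P2), the empty set does not separate $Y$ and $Z$, so (P1) forces $|\mathbf S|=i=1$. Let $W$ be the separator of $Y$ and $Z$ given by Lemma 3.1. It is an ancestor of one of them, so it lies in $\hat{\mathbf V}^1$. No set of size at most one separates it from that node, so by (P1) the two are adjacent in $\hat G^1$. Thus $Y$ and $Z$ are separated by a neighbor of one of them, contradicting (P2). ∎

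### B.3 Proof for Theorem 3.1

Fix any DAG $D$ in the MEC. We show by induction that every $\hat{\mathbf V}^i$ is ancestral in $D$. This is clear for $\hat{\mathbf V}^0=\mathbf V$. Assume it for $i$, and let $Z\to X$ in $D$ with $X\in\hat{\mathbf V}^{i+1}$. Then $X$ has a possibly directed path to a target in $\hat G^i$. Either $Z$ is on this path, or by Lemma 3.2 it can be prepended to it. In both cases $Z\in\hat{\mathbf V}^{i+1}$, which completes the induction.

Each edge of a possibly directed path in $G$ points forward in some DAG of the MEC. Since $D$ was arbitrary, tracing such a path backward from a node of $\hat{\mathbf V}^{i+1}$ never leaves $\hat{\mathbf V}^{i+1}$. So this set is possibly ancestral. Targets are never pruned, so it contains $PossAn_G(\mathbf T)$. ∎

### B.4 Proof for Theorem 3.2

Let $k=|\mathbf V|-2$ and $\mathbf V^*=\hat{\mathbf V}^{k+1}$. Fix a DAG $D$ in the MEC, with pattern $H$. By App. B.3, both $\hat{\mathbf V}^k$ and $\mathbf V^*$ are ancestral in $D$.

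**Skeleton.** Let $X,Y\in\hat{\mathbf V}^k$ be non-adjacent in $D$, named so that $Y$ is not a descendant of $X$. The set $Pa_D(X)$ separates them by (F2), has size at most $k$, and lies in $Adj_{\hat G^k}(X)\setminus\{Y\}$ by Lemma 3.2. By (P2), $X$ and $Y$ are not adjacent in $\hat G^k$. Together with (P1), this shows that $\hat G^k$ has the skeleton of $D|_{\hat{\mathbf V}^k}$.

**V-structures.** If step 4 orients a triple $X - Z - Y$ of $\hat G^k$, then Lemma 3.2 excludes $Z\to X$ and $Z\to Y$, so the triple is a v-structure of $D$. Conversely, a v-structure $X\to Z\gets Y$ of $D$ with $Z\in\hat{\mathbf V}^k$ lies entirely in $\hat{\mathbf V}^k$. It is not $sepset(X,Y)$-open, so $Z\notin sepset(X,Y)$ and step 4 orients it. Hence $\hat G^k=H|_{\hat{\mathbf V}^k}$, and SNAP($k$) returns $H|_{\mathbf V^*}$.

**Meek's rules.** The rule applications that SNAP($\infty$) makes in the induced subgraph $H|_{\mathbf V^*}$ are also valid in $H$. Make them in $H$, and then continue until no rule applies. By (F3) this ends in $G$, so all arrows along the way are arrows of $D$.

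After any of the three rules creates $X\to Y$, every node it mentions has a directed path to $Y$. If $Y\in\mathbf V^*$, all these nodes therefore lie in $\mathbf V^*$. Consequently, the first further application that orients an edge inside $\mathbf V^*$ would have been available to SNAP($\infty$) when it stopped. So there is no such application, and SNAP($\infty$) holds the graph $G|_{\mathbf V^*}$ before its last pruning.

By Theorem 3.1, every possibly directed path of $G$ that ends in a target lies in $\mathbf V^*$. The last pruning therefore gives $\hat{\mathbf V}=PossAn_G(\mathbf T)$ and $\hat G=G|_{PossAn_G(\mathbf T)}$. ∎
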